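# On the convergence of best reply and gradient systems with two players: A short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Corchón and Mas-Colell (1996) showed that every trajectory of a continuously differentiable adjustment process on a rectangle converges to an equilibrium, provided that the process never points outward at the boundary, its Jacobian has negative trace, and its equilibria are regular. We prove this theorem by applying Green's formula once, to an explicit map. The proof needs no Poincaré–Bendixson theory, Jordan curve theorem, closing lemma or Lyapunov function. It also gives the known extension to any number of players when the trace is negative on every two-dimensional subspace.

*Keywords:* Best reply; Gradient; Convergence; Area contraction

*JEL classification:* C62; C73

## 1. Introduction

The observation that a planar system which contracts area cannot cycle goes back to Bendixson (1901). Keenan and Rader (1985) used area contraction to study price adjustment, and Corchón and Mas-Colell (1996, Proposition 1) carried it over to games with two players whose strategy sets are compact intervals. They showed that a smooth process which stays in the strategy space, has a Jacobian with negative trace and has only regular equilibria must converge. Their proof, written for a strict boundary condition, is brief because it quotes the Poincaré–Bendixson classification of limit sets. It then extracts a simple closed curve from the limit set and applies Liouville's theorem to the interior of that curve.

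Several other routes are known. Smith (1986) and Li and Muldowney (1995) work in any dimension and rely on Pugh's closing lemma. McCluskey and Muldowney (1998) give an elementary treatment of the planar case which does not require regular equilibria.[^1] Ghosh (2026, Theorem 3.1) covers best replies that are merely continuous, by estimating the flux across closed curves. Anikushin (2026) treats one-dimensional attractors with trivial first Čech cohomology, and glues a Lyapunov function together from local sections.

We ask whether the theorem can be proved by calculus alone, without studying how a trajectory returns near its earlier positions. It can. Close any arc of a trajectory with its chord. We write down a surface that spans this loop and whose area is bounded independently of the duration of the arc. Green's formula then bounds the integral of the squared speed, so the speed tends to zero. This proves the theorem under its stated hypotheses, including the weak boundary condition (Proposition 1). If the trace condition is imposed on every two-dimensional subspace, the same proof works for any number of players and recovers a case of Smith's theorem (Proposition 2).

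Two ingredients have close precedents. Moving a spanning surface with the flow is the method of Li and Muldowney (1993, 1995), and Ghosh (2026, Section 3.3) explains how Stokes' theorem bounds the integral of the vector field around a cycle by the area of such a surface. The squared speed appears in a recent preprint on fluid mechanics (arXiv:2612.31997, Lemma 3). For a planar field $G$ with positive divergence, that paper constructs a function $H$ with $G\cdot\nabla H=\|G\|^2$. It obtains a correction to the form $G\cdot ds$ as a limit, shows that the corrected form is exact, and integrates it. Our contribution is the explicit surface (6) below. It applies to every arc, so there is no cycle, simple closed curve or auxiliary function to construct.

## 2. The model

Player $i=1,\ldots,n$ chooses $s_i\in[a_i,b_i]$, and $S$ is the product of these intervals. Strategies adjust according to

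$$\dot s=G(s). \tag{1}$$

A point of $S$ at which $G$ vanishes is an *equilibrium*. The hypotheses are those of Corchón and Mas-Colell:

(D) $G$ is continuously differentiable (as usual, the restriction of a $C^1$ map defined on a neighborhood of $S$).

(N) $\operatorname{Tr}DG(s)<0$ throughout $S$.

(B) For $s\in S$ and each $i$, $G_i(s)\ge0$ when $s_i=a_i$, and $G_i(s)\le0$ when $s_i=b_i$.

(T) $\det DG(s)\ne0$ at each equilibrium $s$.

The leading examples are best reply dynamics, $G_i(s)=\mu_i(\mathrm{BRF}_i(s_{-i})-s_i)$, and gradient dynamics, $G_i(s)=\mu_i\,\partial u_i(s)/\partial s_i$ with $\partial^2u_i/\partial s_i^2<0$. With speeds $\mu_i>0$, both satisfy (N).

Write $\phi_t(s)$ for the solution of (1) that starts at $s\in S$. By (B) it remains in $S$ for all $t\ge0$,[^2] and by (D) it is $C^1$ in $(t,s)$. We use two standard identities:

$$\det D\phi_t(s)=\exp\int_0^t\operatorname{Tr}DG(\phi_u(s))\,du,\qquad G(\phi_t(s))=D\phi_t(s)\,G(s). \tag{2}$$

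The first is Liouville's formula (see Arnold, 1973). The second is the derivative of $\phi_{t+h}(s)=\phi_t(\phi_h(s))$ at $h=0$.

We also use Green's formula on a rectangle. Let $n=2$ and $\operatorname{curl}G=\partial G_2/\partial s_1-\partial G_1/\partial s_2$. If $F(t,v)$ is a $C^1$ map from a rectangle $R$ into $S$, not necessarily one-to-one, then

$$\oint_{\partial R}G(F)\cdot dF=\iint_R(\operatorname{curl}G)(F)\,\det(F_t,F_v)\,dt\,dv. \tag{3}$$

Here $\partial R$ is traversed counterclockwise and the subscripts of $F$ denote partial derivatives. For smooth $F$, (3) is obtained by integrating

$$\partial_t\big(G(F)\cdot F_v\big)-\partial_v\big(G(F)\cdot F_t\big)=F_v\cdot\big(DG(F)-DG(F)^{\top}\big)F_t \tag{4}$$

over $R$. The integrated identity involves only first derivatives of $F$, so it extends to $C^1$ maps by smooth approximation.

**Proposition 1** (Corchón and Mas-Colell). *Let $n=2$ and assume (D), (N), (B) and (T). Then for every $\bar s\in S$ the trajectory $x(t)=\phi_t(\bar s)$ converges to an equilibrium.*

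**Proof.** Let $\delta$ be the diameter of $S$. By compactness there are positive constants $c$, $L$ and $M$ such that $\operatorname{Tr}DG\le-c$, $|\operatorname{curl}G|\le L$ and $\|G\|\le M$ on $S$. We claim that for every $T>0$,

$$\int_0^T\|G(x(t))\|^2\,dt\le M\delta+\frac{2LM\delta}{c}. \tag{5}$$

On $R=[0,T]\times[0,1]$ define

$$F(t,v)=\phi_t(p),\qquad\text{where } p=(1-v)\,\bar s+v\,x(T-t). \tag{6}$$

Since $S$ is convex, $p\in S$. On the four sides of $R$ we have

$$F(t,0)=x(t),\qquad F(0,v)=(1-v)\,\bar s+v\,x(T),\qquad F(t,1)=F(T,v)=x(T).$$

The first side contributes $\int_0^T\|G(x(t))\|^2dt$ to the boundary integral in (3). The second is a segment of length at most $\delta$, and contributes at most $M\delta$ in absolute value. The other two contribute nothing.

By the chain rule and the second identity in (2),

$$F_t=D\phi_t(p)\big[G(p)-v\,G(x(T-t))\big],\qquad F_v=D\phi_t(p)\big[x(T-t)-\bar s\big]. \tag{7}$$

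The vectors in brackets have norms at most $2M$ and $\delta$, so Liouville's formula gives $|\det(F_t,F_v)|\le2M\delta e^{-ct}$. The double integral in (3) is therefore at most $2LM\delta/c$. This proves (5).

Thus $g(t)=\|G(x(t))\|^2$ is integrable on $[0,\infty)$. By (D), $|\dot g|\le K$ for some $K>0$, whence $g(t)^2/(2K)\le\int_t^\infty g(u)\,du\to0$. So every limit point of the trajectory is an equilibrium. The limit points of a bounded trajectory form a nonempty connected set, and by (T) the equilibria are isolated. Hence there is exactly one limit point, and $x(t)$ converges to it. $\square$

The step from integrability to $g(t)\to0$ is the familiar lemma of Barbălat (1959). Hypothesis (T) enters only after that step. Even without it, every trajectory approaches the set of equilibria, and by (5) the total time during which $\|\dot x\|\ge\varepsilon$ is at most $M\delta(1+2L/c)/\varepsilon^2$, whatever the initial point.

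Once $S$ is known to be compact and forward invariant, its shape matters only in ensuring that $p\in S$. Some condition on the shape is necessary. In polar coordinates, the system $\dot r=1-r$, $\dot\theta=1$ has trace $1/r-2<0$ on the forward invariant annulus $3/4\le r\le2$, and yet it has a cycle there.

We turn to $n\ge2$ players. Here (N) is not enough: Corchón and Mas-Colell report chaotic examples with three firms, based on their explicit construction of demand functions. We replace (N) by:

(N′) $y\cdot DG(s)y+z\cdot DG(s)z<0$ for every $s\in S$ and every orthonormal pair $y,z\in\mathbb R^n$.

For $n=2$ this is (N). In general it is Smith's (1986) condition that the two largest eigenvalues of the symmetric part of $DG(s)$ have a negative sum.

**Proposition 2** (a case of Smith's theorem). *Let $n\ge2$ and assume (D), (N′), (B) and (T). Then every trajectory that starts in $S$ converges to an equilibrium.*

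**Proof.** By compactness, the expression in (N′) is at most $-c$ for some $c>0$. Let $A(y,z)=(\|y\|^2\|z\|^2-(y\cdot z)^2)^{1/2}$ be the area of the parallelogram spanned by $y$ and $z$. For linearly independent $y_0,z_0$, the vectors $y=D\phi_t(s)y_0$ and $z=D\phi_t(s)z_0$ are independent solutions of $\dot w=DG(\phi_t(s))w$.

Replacing $y$ and $z$ by fixed independent linear combinations multiplies $A$ by a constant. To compute $\dot A/A$ at a given instant, we may therefore take them to be orthonormal at that instant. Then $\dot A/A=y\cdot\dot y+z\cdot\dot z\le-c$. It follows that

$$A\big(D\phi_t(s)y_0,\,D\phi_t(s)z_0\big)\le e^{-ct}\,\|y_0\|\,\|z_0\|,$$

and this holds trivially for dependent $y_0,z_0$ as well.

Define $M$, $\delta$ and $F$ as before. By (7), $A(F_t,F_v)\le2M\delta e^{-ct}$. Let $L$ bound the operator norm of $DG-DG^\top$ on $S$. This matrix is skew-symmetric, so the right-hand side of (4) is unchanged when $F_v$ is replaced by its component orthogonal to $F_t$. Its absolute value is therefore at most $L\,A(F_t,F_v)$. The integrated form of (4) now gives (5), and the last paragraph of the proof of Proposition 1 applies unchanged. $\square$

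[^1]: We have not compared our argument with theirs line by line. See also the account of their result in Ghosh (2026, Section 1.1).

[^2]: Let $\pi(s)$ be the point of $S$ nearest to $s$. The field $G\circ\pi$ is Lipschitz on $\mathbb R^n$, so its solutions exist for all time. By (B), its $i$th component is nonpositive wherever $s_i>b_i$ and nonnegative wherever $s_i<a_i$. Hence no coordinate can leave its interval. A solution that starts in $S$ thus stays in $S$, where it solves (1).
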